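\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}

\title{On the Exact Rate of the Normalized Subgradient Method with Randomly Corrupted Subgradients and Limited Step-Size Revisions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that each subgradient is replaced by an arbitrary vector with probability $p$. The normalized subgradient method is known to reach mean squared error $O(\log T/T)$ under an acute angle condition with angle $\phi$, provided that $p<\cos\phi/(1+\cos\phi)$. We determine how far the choice of step sizes can improve this guarantee, for fixed $p>0$ in that range and costs with a unique minimizer. If the $T$ step sizes are chosen in $m$ batches, each fixed when it starts, the optimal worst-case mean squared error is $\exp(-(2+o(1))\sqrt{JmT})$ as $T/m\to\infty$, with an explicit constant $J=J(p,\phi)$. For fixed $m$, reaching accuracy $\varepsilon\to0$ with failure probability $\delta$ equal to a fixed power of $\varepsilon$ takes $(v_m+o(1))\log(1/\varepsilon)\log(1/\delta)/J$ iterations, where $v_1=1$ and $v_{m+1}=1-e^{-v_m}$. Both lower bounds come from one convex function on the plane. They extend to every method that outputs a weighted sum of the normalized feedback, with weights chosen in $m$ batches, wherever it queries. Finally, when all step sizes are fixed in advance, the optimal worst-case cumulative error of the normalized subgradient method is $\Theta(\log^*T)$.
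\end{abstract}

\section{INTRODUCTION}

A first-order method that trusts its feedback can be ruined by one faulty subgradient. Normalization is the simplest defense: if only the direction of the feedback is used, a corrupted message moves the iterate by at most one step size. Turan, Uribe, Wai and Alizadeh \cite{turan} analyzed the resulting normalized subgradient method (NSM) when each subgradient is arbitrarily corrupted with probability $p$. They assumed that a true subgradient at $x$ makes an angle of at most $\phi<\pi/2$ with $x-x^\star$. For $p<p^\star:=\cos\phi/(1+\cos\phi)$ and step sizes of order $1/t$, they proved that the mean squared error after $T$ steps is $O(\log T/T)$.

Without corruption, however, geometrically decaying steps give linear convergence under the same condition \cite{shor,goffin}. Corruption makes such schedules risky. A short burst of bad feedback can leave the iterate farther from $x^\star$ than all remaining steps can travel. A schedule must either insure against a burst at every scale, or be revised after one occurs.

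This paper computes the cost of that insurance and the value of each revision. Let the feasible set have diameter at most $R$, let the minimizer be unique, and fix $0<p<p^\star$. The governing constant is
\begin{equation}\label{eq:J}
J=\int_0^\infty\Big[-\log\big(pe^{u}+(1-p)e^{-u\cos\phi}\big)\Big]_+\frac{du}{u},
\end{equation}
which is positive exactly when $p<p^\star$. We let the step sizes be chosen in $m$ batches, so that $m=1$ is an ordinary schedule and $m=T$ is a fully adaptive rule. We prove the following worst-case results.
\begin{itemize}
\item The optimal mean squared error of the NSM is $R^2\exp(-2\sqrt{JmT}+O(m^{3/4}T^{1/4}))$ for all $1\le m\le T$ (Theorem~\ref{thm:mse}). In particular, linear convergence in mean square requires a number of revisions proportional to $T$.
\item For fixed $m$, and $\delta$ a fixed power of $\varepsilon/R\to0$, accuracy $\varepsilon$ with confidence $1-\delta$ takes $(v_m+o(1))\log(R/\varepsilon)\log(1/\delta)/J$ steps, where $v_1=1$ and $v_{m+1}=1-e^{-v_m}$ (Theorem~\ref{thm:tail}). Thus a single revision saves a fraction $1/e$ of the work.
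\item With step sizes fixed in advance, the optimal value of $\sum_{t\le T}\E\|x_t-x^\star\|$ is $\Theta(R\log^*T)$. The schedule of \cite{turan} has mean squared error $\Theta(T^{-2})$, and no schedule that is independent of $T$ improves the exponent $2$ (Theorem~\ref{thm:anytime}).
\end{itemize}
The first two lower bounds allow arbitrary query points. They therefore also apply to unprojected momentum and averaging schemes that combine the normalized feedback with preassigned coefficients. They do not apply to arbitrary algorithms.

\medskip\noindent\textbf{Related Work:} Four lines of research are closest to ours.
\begin{enumerate}
\item \emph{Randomly corrupted gradients:} The model and the threshold $p^\star$ come from \cite{turan}, where a toy example already shows the NSM drifting away for $p>p^\star$. The sequel \cite{range} adds robust aggregation to handle distributed, stochastic problems with Markovian corruption, and proves convergence to a neighborhood of the solution.

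\item \emph{Geometric step decay under noise:} For sharp stochastic problems, the restarted methods of Xu, Lin and Yang \cite{xu} and of Davis, Drusvyatskiy and Charisopoulos \cite{davis} use $O(K\log(K/\delta))$ samples, where $K=\log(1/\varepsilon)$. The expectation bound in \cite{xu} amounts to a rate $\exp(-\Omega(\sqrt T))$. Jeong, Needell and Rebrova \cite{jeong} obtain error $\exp(-\Omega(T/(d\log^2T)))$ with high probability for $d$-dimensional streaming regression with randomly placed corruptions. These are upper bounds, and they suggest the order of our results for $m=1$. To our knowledge, the matching lower bounds, the constant $J$ and the dependence on $m$ are new.

\item \emph{Limits of preassigned schedules:} For stochastic gradient descent on strongly convex costs and on least squares, not knowing the horizon is known to harm the last iterate \cite{jain,ge}. In our setting it turns a stretched-exponential rate into a polynomial one. Van Parys \cite{vanparys} optimizes the failure exponent of stochastic subgradient methods for general convex costs.

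\item \emph{Noisy search and adaptive steps:} On the line, fully adaptive search with noisy answers converges linearly \cite{bz,frpu}, whereas nonadaptive repeated queries of binary digits give rates of the form $\exp(-\Theta(\sqrt T))$ \cite{variani}. Adapting step sizes to the trajectory goes back to Kesten \cite{kesten}. Our revision rule borrows backtracking from \cite{frpu}, and it uses a displacement test in the spirit of \cite{pesme}.
\end{enumerate}
Our proofs use the classical duality between reflected and absorbed walks \cite{siegmund}, the exponential martingales of ruin theory \cite{asmussen}, and drift arguments as in \cite{hajek,jeong}. The main additional idea is to integrate the ruin exponent over all scales, which gives a quantity that no choice of step sizes can increase.

\medskip\noindent\textbf{Paper Organization:} Section~\ref{sec:setup} defines the model and constructs the hard example. Section~\ref{sec:analysis} proves three auxiliary lemmas and then the main theorems. Section~\ref{sec:conclusions} concludes.

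\medskip\noindent\textbf{Notations.} Norms are Euclidean and logarithms are natural. We write $\hat h=h/\|h\|$ with $\hat0=0$, $[a]_+=\max\{a,0\}$, and $x^{(1)}$ for the first coordinate of $x$. The number of logarithms needed to bring $T$ to at most $1$ is $\log^*T$. Implied constants depend only on $p$ and $\phi$ unless stated otherwise. They never depend on the dimension.

\section{PROBLEM SETUP}\label{sec:setup}

Put $c=\cos\phi\in(0,1]$. An \emph{instance} consists of a compact convex set $\X\subset\mathbb R^d$ of diameter at most $R$, a starting point $x_1\in\X$, and a cost $f$ with a unique minimizer $x^\star$ in $\X$. Its (sub)gradient oracle $g$ satisfies the acute angle condition
\begin{equation}\label{eq:acute}
g(x)\ne0,\qquad \langle g(x),x-x^\star\rangle\ge c\,\|g(x)\|\,\|x-x^\star\|\qquad(x\in\X\setminus\{x^\star\}).
\end{equation}
Our upper bounds use only \eqref{eq:acute}, and our lower bounds use convex costs.

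At time $t$ the method queries a point $y_t$. A coin, independent of everything so far, then decides the feedback $h_t$. With probability $1-p$ it is $g(y_t)$. With probability $p$ it is a vector $b_t$ chosen by an adversary who knows the instance and the entire state of the method. The NSM takes $y_t=x_t$ and
\begin{equation}\label{eq:nsm}
x_{t+1}=\Pi_\X(x_t-\gamma_t\hat h_t),\qquad\gamma_t\ge0.
\end{equation}
We write $r_t=\|x_t-x^\star\|$.

\begin{definition}
A step-size rule has \textbf{$m$ batches} if it splits the times $1,\dots,T$ into $m$ consecutive, possibly empty, intervals, and fixes the length and all step sizes of each interval when that interval begins. These choices may depend on $p,c,R,T$, on all earlier observations, and on internal randomness.
\end{definition}

Let $\mathcal E_m(T)$ be the infimum over such rules of the supremum of $\E r_{T+1}^2$ over instances and adversaries. Let $\mathcal T_m(\varepsilon,\delta)$ be the least $T$ for which some such rule guarantees $\Prob(r_{T+1}\ge\varepsilon)\le\delta$ for all instances and adversaries. We prove the lower bounds for a larger class of methods.

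\begin{definition}
An \textbf{additive method with $m$ batches} queries arbitrary points $y_t$, updates
\[
x_{t+1}=\Pi_t(x_t-w_t\hat h_t),\qquad \Pi_t\in\{\Pi_\X,\mathrm{id}\},
\]
and outputs $x_{T+1}$. The weights $w_t\in\mathbb R$ are chosen in $m$ batches, while the queries may be fully adaptive. All choices may also depend on the instance.
\end{definition}

For $m=1$ this includes every method whose output is $x_1$ plus a fixed linear combination of $\hat h_1,\dots,\hat h_T$.

We encode the coins by setting $\xi_t=1$ if step $t$ is corrupted and $\xi_t=-c$ otherwise. For $u\ge0$ define
\[
\nu=-\E\xi_t=(1-p)c-p,\qquad\Lambda(u)=\log\E e^{u\xi_t},\qquad\psi(u)=[-\Lambda(u)]_+,
\]
so that $J=\int_0^\infty\psi(u)\,du/u$. The function $\Lambda$ is convex, with $\Lambda(0)=0$ and $\Lambda'(0)=-\nu$. If $p\ge p^\star$, then $\nu\le0$, $\psi\equiv0$ and $J=0$. If $0<p<p^\star$, then $0<\nu<1$, the function $\Lambda$ has a unique positive root $u_0$, and $0<J\le\nu u_0$.

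\medskip\noindent\textbf{A hard example:} Let $\bar R=R/3$, $\X=[-\bar R,\bar R]^2$, $x_1=(\bar R,0)$, and
\[
f(x)=\max\{\langle\zeta,x\rangle:\ \|\zeta\|=1,\ |\zeta^{(1)}|\le c\}\qquad(x\in\mathbb R^2).
\]
The oracle returns a maximizing $\zeta$. Every direction in the plane is within angle $\phi$ of an admissible $\zeta$, so $f(x)\ge c\|x\|$ and $x^\star=0$. Every subgradient $g$ of this convex function satisfies $\|g\|\le1$ and $\langle g,x\rangle=f(x)$. Hence \eqref{eq:acute} holds.

Consider an additive method and put $\gamma_t=|w_t|$. The adversary sends $b_t=\pm(1,0)$, with the sign for which $|x_t^{(1)}-w_tb_t^{(1)}|=|x_t^{(1)}|+\gamma_t$. An uncorrupted step changes the first coordinate by at most $c\gamma_t$ before projection, wherever the query was made. Projection clips that coordinate to $[-\bar R,\bar R]$. Therefore $z_t=\min\{|x_t^{(1)}|,\bar R\}$ satisfies $z_1=\bar R$, $z_t\le r_t$, and
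\begin{equation}\label{eq:walk}
0\le z_t\le\bar R,\qquad z_{t+1}\ge\min\{\bar R,\ z_t+\gamma_t\xi_t\}.
\end{equation}
Our lower bounds use nothing else about the example. The instance and the adversary's rule are the same for all methods, so we may condition on any internal randomness and treat the method as deterministic.

All feedback in this example has norm one. It therefore makes no difference if normalization is dropped or replaced by clipping, or if the weights adapt to the observed norms within a batch.

\section{ROBUSTNESS ANALYSIS}\label{sec:analysis}

\subsection{Auxiliary Results}

The first lemma assigns to a batch an amount of protection $G(s)$ at each logarithmic scale $s$. Each step contributes at most $J$ in total, whatever its size.

\begin{lemma}\label{lem:lower}
Let $0<p<1$ and let $\gamma_1,\dots,\gamma_n\ge0$ be deterministic. Suppose that $(z_t)$ satisfies \eqref{eq:walk} with $z_1=\rho\in(0,\bar R]$. Put $G(s)=\sum_{t=1}^n\psi(e^s\gamma_t/\rho)$. Then $\int_{\mathbb R}G(s)\,ds\le Jn$, and
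\begin{equation}\label{eq:ruin}
\Prob(z_{n+1}\ge\rho e^{-s})\ge\frac p5\,e^{-G(s)}\qquad\text{whenever } e^s\ge G(s)+2.
\end{equation}
\end{lemma}

\begin{proof}
The substitution $u=e^s\gamma_t/\rho$ shows that each nonzero step contributes exactly $J$ to the integral.

For \eqref{eq:ruin}, put $\theta=e^s/\rho$ and read the coins backwards:
\[
D_0=1/\theta\in(0,\rho],\qquad D_i=D_{i-1}-\gamma_{n+1-i}\,\xi_{n+1-i}\quad(1\le i\le n).
\]
Let $\tau$ be the first $i$ with $D_i\notin(0,\rho]$, or $n$ if there is none.

Suppose that $D_\tau\le\rho$. Then either $D_\tau\le0$ or $\tau=n$, and in both cases $z_{n+1-\tau}\ge D_\tau$. For $1\le i\le\tau$, the inequality $z_{n+1-i}\ge D_i$ and \eqref{eq:walk} give $z_{n+2-i}\ge\min\{\bar R,D_{i-1}\}=D_{i-1}$. Hence $z_{n+1}\ge D_0=\rho e^{-s}$. It remains to bound $\Prob(D_\tau\le\rho)$ from below.

Let $F(D)=\min\{e^{-\theta D},1/p\}$. For all $D>0$ and $\gamma\ge0$,
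\begin{equation}\label{eq:sub}
\E F(D-\gamma\xi_1)\ge e^{-\psi(\theta\gamma)}F(D).
\end{equation}
Indeed, if $e^{-\theta(D-\gamma)}\le1/p$, the left side equals $e^{\Lambda(\theta\gamma)}F(D)$. Otherwise the outcome $\xi_1=1$ alone contributes $1\ge F(D)$. Applying \eqref{eq:sub} to each step of the stopped walk, and using $\psi\ge0$ after it has stopped, we obtain
\[
e^{-1-G(s)}\le\E F(D_\tau)\le\frac1p\,\Prob(D_\tau\le\rho)+e^{-\theta\rho}.
\]
Finally, $e^{-\theta\rho}\le e^{-2-G(s)}$ by assumption, and $e^{-1}-e^{-2}>1/5$.
\end{proof}

For the rest of this subsection let $0<p<p^\star$, and run the NSM on any instance. We always have $r_{t+1}\le r_t+\gamma_t$. Given $B\ge1$, call a time $t$ \emph{near} if $r_t\le B\gamma_t$. If $t$ is uncorrupted and not near, then \eqref{eq:acute} and nonexpansiveness of the projection give $r_{t+1}^2\le r_t^2-2c\gamma_tr_t+\gamma_t^2$. Since $r_{t+1}\le r_t+(r_{t+1}^2-r_t^2)/(2r_t)$, we get, for either outcome of the coin,
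\begin{equation}\label{eq:far}
r_{t+1}\le r_t+\gamma_t\Big(\xi_t+\frac1{2B}\Big)\qquad\text{if $t$ is not near.}
\end{equation}
Consequently, if $s$ is the last near time up to $t$, then
\begin{equation}\label{eq:exc}
r_{t+1}\le(B+1)\gamma_s+\sum_{i=s+1}^t\gamma_i\Big(\xi_i+\frac1{2B}\Big).
\end{equation}
The next lemma shows that slowly decaying steps realize the full protection $J$.

\begin{lemma}\label{lem:upper}
Let $0<a\le\nu^2$. Suppose that the step sizes are deterministic and positive, that $r_1\le\gamma_1$, and that $\gamma_{i+1}\le\gamma_i\le(1+a)\gamma_{i+1}$ for all $i<t$. Then
\[
\Prob(r_{t+1}\ge\gamma_t/a)\le t\exp\big(-J/a+3u_0/\sqrt a\big).
\]
\end{lemma}

\begin{proof}
Take $B=a^{-1/2}\ge1/\nu$, so that time $1$ is near. The function $\chi(u)=-\Lambda(u)-u/(2B)$ is concave, with $\chi(0)=0$ and $0<\chi'(0)\le1$. It has a positive root $u_1\le u_0$, and $\chi(u)/u$ is nonincreasing and at most $1$. Moreover,
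\[
\int_0^{u_1}\chi(u)\frac{du}u\ge\int_0^{u_0}\chi(u)\frac{du}u=J-\frac{u_0}{2B}.
\]
Fix $s\le t$ and put $\theta=u_1/\gamma_s$. By \eqref{eq:exc} and the exponential Markov inequality, the probability that $s$ is the last near time and $r_{t+1}\ge\gamma_t/a$ is at most
\begin{equation}\label{eq:chernoff}
\exp\Big(u_0(B+1)-\frac{\theta\gamma_t}a-\sum_{i=s+1}^t\chi(\theta\gamma_i)\Big).
\end{equation}
The properties of $\chi(u)/u$ give
\[
\int_0^{\theta\gamma_t}\chi(u)\frac{du}u\le\theta\gamma_t,\qquad
\int_{\theta\gamma_i}^{\theta\gamma_{i-1}}\chi(u)\frac{du}u\le a\,\chi(\theta\gamma_i)\quad(s<i\le t).
\]
These intervals partition $[0,u_1]$. The exponent in \eqref{eq:chernoff} is therefore at most $u_0(B+1)-J/a+u_0/(2aB)\le-J/a+3u_0B$. Summing over $s$ finishes the proof.
\end{proof}

To revise its schedule, the method must learn how far it has progressed, using only corrupted feedback. Algorithm~\ref{alg:batch} does this by inserting short runs of constant steps. Far from $x^\star$ such a run has a large net displacement, and close to $x^\star$ it does not. The input $q_j$ is the protection requested for the $j$th group of scales. All step sizes are fixed when the batch begins, and the test results are used only afterwards.

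\begin{algorithm}[ht]
\caption{One batch of the NSM}\label{alg:batch}
\begin{algorithmic}
\Require Scale $\rho>0$, integers $0\le L\le k$, and a profile $2k^2\ge q_1\ge\dots\ge q_L\ge k$
\State Put $\ell=Ak^2$, with $A$ from Lemma~\ref{lem:batch}. Put $\rho_j=\rho e^{-jk}$, $U_j=\nu\ell\rho_j/8$, and $n_j=\lceil kq_j/J\rceil$.
\For{$j=0$ to $L$}
\State \emph{Descent $j$ (only if $j\ge1$):} apply \eqref{eq:nsm} with step sizes $\rho_{j-1}e^{-ik/n_j}$, $i=1,\dots,n_j$.
\State \emph{Test $j$:} apply \eqref{eq:nsm} $\ell$ times with step size $\rho_j$.
\State The test \emph{passes} if the iterates before and after it are less than $3U_j$ apart.
\EndFor
\State Report the index $j_*$ of the last test that passed, if there is one.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:batch}
There are integers $A$ and $k_0$, depending only on $p$ and $c$, such that the following holds for $k\ge k_0$. Algorithm~\ref{alg:batch} takes $n=(k/J)\sum_jq_j+O(k^3)=O(k^4)$ steps. Condition on the past, and let $r$ and $r'$ be the distances to $x^\star$ before and after the batch. There is an event $H$, determined by the coins of the batch, with $\Prob(H^c)\le e^{-8k^2}$ and the following properties.
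\begin{enumerate}
\item[(i)] On $H$, if some test passes, then $r'\le2n\rho_{j_*}$.
\item[(ii)] If $r\le\rho$, then test $0$ passes on $H$, and $\Prob(H,\ j_*=j)\le e^{-q_{j+1}+O(k)}$ for $0\le j<L$.
\end{enumerate}
\end{lemma}

\begin{proof}
The number of steps is $\sum_jn_j+(L+1)\ell$, which gives the first claim. Let $H$ be the event that $\sum_{i\in I}(\xi_i+\nu)\le\nu\ell/16$ for every interval $I$ of times within a single test. Hoeffding's inequality gives $\Prob(H^c)\le(k+1)\ell^2e^{-\nu^2\ell/512}$. Choose $A$ and $k_0$ so large that this is at most $e^{-8k^2}$ and
\[
\nu\ell/16\ge1+1/\nu,\qquad\nu\ell/8\ge2k^2/J,\qquad e^{J/k}-1\le\nu^2.
\]

Let $r^-_j$ and $r^+_j$ be the distances to $x^\star$ before and after test $j$. Take $B=1/\nu$ and assume $H$. If the test contains a near time, then \eqref{eq:exc} gives $r_j^+\le(1+1/\nu+\nu\ell/16)\rho_j\le U_j$. If it does not, then \eqref{eq:far} gives $r_j^+\le r_j^-+(\nu\ell/16-\nu\ell/2)\rho_j$. Thus
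\begin{equation}\label{eq:test}
r_j^+\le\max\{U_j,\ r_j^--3U_j\}.
\end{equation}
If test $j$ passes, then $r_j^+>r_j^--3U_j$ by the triangle inequality, so $r_j^+\le U_j\le n\rho_j$. The later steps of the batch have total length at most $n\rho_j$. This proves (i).

If $r_j^-\le U_j$, then \eqref{eq:test} gives $r_j^+\le U_j$. The displacement is then at most $2U_j$, and the test passes. In particular, test $0$ passes when $r\le\rho$, because $\rho\le U_0$.

Now let $r\le\rho$ and $j\ge1$, and put $a=e^{J/q_j}-1\le\nu^2$. Then $q_j/J-1/2\le1/a\le q_j/J$, so $U_j\ge\rho_j/a$. Since the profile is nonincreasing, consecutive step sizes up to the end of descent $j$ have ratio between $1$ and $1+a$. The first of these steps is $\rho$ and the last is $\rho_j$. Lemma~\ref{lem:upper} yields
\[
\Prob(r_j^->U_j)\le n\exp\big(-q_j+J/2+3u_0\sqrt{q_j/J}\big)\le e^{-q_j+O(k)}.
\]
On $H$, the event $j_*=j-1$ implies $r_j^->U_j$. This proves (ii).
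\end{proof}

\subsection{Mean Squared Error}

\begin{theorem}\label{thm:mse}
Let $1\le m\le T$.
\begin{enumerate}
\item[(a)] For $0<p<1$, every additive method with $m$ batches satisfies, on the hard example,
\[
\E r_{T+1}^2\ge\frac{R^2}9\left(\frac{p}{20\big(1+\sqrt{JT/m}\big)^2}\right)^{m}e^{-2\sqrt{JmT}}.
\]
\item[(b)] For $0<p<p^\star$, there is a step-size rule with $m$ batches for which the NSM satisfies, on every instance and against every adversary,
\[
\E r_{T+1}^2\le R^2\exp\big(-2\sqrt{JmT}+O(m^{3/4}T^{1/4})\big).
\]
\end{enumerate}
Consequently, $\log(R^2/\mathcal E_m(T))=2\sqrt{JmT}+O(m^{3/4}T^{1/4})$ for $0<p<p^\star$.
\end{theorem}

\begin{proof}
(a) Consider one batch of length $n$ that starts at $z_1=\rho>0$. Put $a=2\sqrt{Jn}$ and $s_0=\log(a+2)$. There is $u\in[0,a/2]$ with $G(s_0+u)\le a-2u$. For $a=0$ this holds because $G\equiv0$. For $a>0$, its failure would give $\int G>a^2/4=Jn$, contradicting Lemma~\ref{lem:lower}. Since $e^{s_0+u}\ge a+2$, we may apply \eqref{eq:ruin} at $s=s_0+u$:
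\[
\E z_{n+1}^2\ge\rho^2e^{-2s_0-2u}\cdot\frac p5e^{-a+2u}=\rho^2e^{-\omega(n)},
\]
where
\[
\omega(n)=2\sqrt{Jn}+2\log(1+\sqrt{Jn})+\log(20/p).
\]
The bound is trivial for $\rho=0$.

We claim that $m$ batches of total length $T\ge0$ give $\E z_{T+1}^2\ge z_1^2e^{-m\omega(T/m)}$. We have just proved the case $m=1$. For $m\ge2$, let $n$ be the length of the first batch. Condition on its coins, apply the induction hypothesis to the remaining batches, and then apply the one-batch bound. The claim follows because concavity of $\omega$ gives
\[
\omega(n)+(m-1)\,\omega\Big(\frac{T-n}{m-1}\Big)\le m\,\omega(T/m).
\]
Taking $z_1=R/3$ proves (a).

(b) Run Algorithm~\ref{alg:batch} $m$ times, with $L=k$ and $q_j=2k(k+1-j)$. Each batch has $n=k^4/J+O(k^3)$ steps. Put $Q=e^{k^2}$. The first batch uses the scale $R$. After a batch with scale $\rho$, the next scale is
\[
\rho'=\begin{cases}2n\rho_{j_*}&\text{if some test passed,}\\ 2nQ\rho&\text{otherwise.}\end{cases}
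\]
We use a potential that penalizes underestimating the distance:
\[
\Phi=\begin{cases}\rho&\text{if }r\le\rho,\\ Q^2r^2/\rho&\text{if }r>\rho.\end{cases}
\]
Note that $\Phi\ge\max\{r,\rho\}^2/\rho\ge\max\{r,\rho\}$. Let $\Phi'$ be its value after the batch. We always have
\[
r'\le2n\max\{r,\rho\},\qquad 2n\rho/Q\le\rho'\le2nQ\rho,\qquad\Phi'\le\max\{\rho',\,Q^2r'^2/\rho'\}.
\]
Condition on the past and distinguish three cases.

\emph{Outside $H$.} The displayed bounds give $\Phi'\le2nQ^3\Phi$. Since $\Prob(H^c)\le Q^{-8}$, we have $\E[\Phi'^2\mathbf 1_{H^c}]\le4n^2Q^{-2}\Phi^2$.

\emph{On $H$, with $r>\rho$.} Here $\Phi\ge Q^2\rho$, so $\rho'\le2n\Phi/Q$. If some test passes, then $\Phi'=\rho'$ by Lemma~\ref{lem:batch}(i). If none passes, then $Q^2r'^2/\rho'\le2nQr^2/\rho=2n\Phi/Q$. In both cases $\Phi'^2\le4n^2Q^{-2}\Phi^2$.

\emph{On $H$, with $r\le\rho$.} Here $\Phi=\rho$, and Lemma~\ref{lem:batch} gives $\Phi'=2n\rho e^{-j_*k}$. It also gives $\Prob(H,\ j_*=j)\le e^{-2k(k-j)+O(k)}$ for $j<k$, and this bound is trivial for $j=k$. Hence
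\[
\E[\Phi'^2\mathbf 1_H]\le4n^2\rho^2\sum_{j=0}^ke^{-2jk}e^{-2k(k-j)+O(k)}\le e^{-2k^2+O(k)}\Phi^2.
\]

Each batch therefore multiplies $\E\Phi^2$ by at most $e^{-2k^2+O(k)}$. Initially $\Phi=R$, so the final mean squared error is at most $R^2e^{-2mk^2+O(mk)}$. Take $k=\lfloor(JT/m)^{1/4}\rfloor-C$, with an integer constant $C$ large enough that $mn\le T$, and pad the last batch with zero steps. This proves (b) if $k\ge k_0$. Otherwise $T/m=O(1)$, and (b) follows from $r_{T+1}\le R$.
\end{proof}

For $p\ge p^\star$, part (a) gives the bound $R^2(p/20)^m/9$ for every $T$. Thus no additive method with a bounded number of batches improves the threshold of \cite{turan} on the acute angle class. For smooth strongly convex costs with condition number $\kappa$, the sufficient condition in \cite{turan} is $p<1/(1+\kappa)$. That condition can be improved, and the next corollary finds its limit.

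\begin{corollary}\label{cor:strong}
Consider the NSM on costs that are $\mu$-strongly convex and $\beta$-smooth on $\mathbb R^d$, $d\ge2$, with $x^\star$ in the interior of $\X$. Put $\kappa=\beta/\mu$. The worst-case mean squared error over these costs and sets satisfies both bounds of Theorem~\ref{thm:mse} with $c=2\sqrt\kappa/(1+\kappa)$. In particular, for fixed $m$ and $0<p<1$, its optimal value tends to zero as $T\to\infty$ if and only if $p<2\sqrt\kappa/(1+\sqrt\kappa)^2$.
\end{corollary}

\begin{proof}
We have $g(x^\star)=0$. The standard inequality \cite[Theorem 2.1.12]{nesterov} then reads
\[
\langle g(x),x-x^\star\rangle\ge\frac{\mu\beta\|x-x^\star\|^2+\|g(x)\|^2}{\mu+\beta}.
\]
The inequality of arithmetic and geometric means gives \eqref{eq:acute} with the stated $c$, and hence the upper bound.

For the lower bound, let $S=\mathrm{diag}(\mu,\beta,\dots,\beta)$ and $\zeta=(\sqrt\beta,\sqrt\mu,0,\dots,0)/\sqrt{\mu+\beta}$. Then $\langle\zeta,S\zeta\rangle/\|S\zeta\|=c$. Rotate coordinates so that $\zeta$ is the first basis vector. Take $f(x)=\langle x,Sx\rangle/2$, $\X=[-\bar R,\bar R]\times[-\eta^2,\eta^2]^{d-1}$ and $x_1=\bar R\zeta$. Define the adversary and $z_t$ as in the hard example. As $\eta\to0$, uniformly over all steps,
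\[
z_{t+1}\ge\min\{\bar R,[z_t+\gamma_t\xi_t]_+\}-o(1).
\]
For a corrupted step there is no error term. For an uncorrupted step with $z_t<\eta$ or $\gamma_t\ge\bar R/c$, the minimum is at most $\eta$. In the remaining case $\gamma_t$ is bounded and $\hat x_t=\pm\zeta+O(\sqrt d\,\eta)$, so the first coordinate of the normalized gradient has absolute value $c+o(1)$.

Let $\tilde z_t$ start at $\bar R$ and follow this recursion with equality and no error term, using the same step sizes and coins. The recursion is monotone and $1$-Lipschitz in $z_t$, so $z_{T+1}\ge\tilde z_{T+1}-T\cdot o(1)$. The proof of Theorem~\ref{thm:mse}(a) applies to $\tilde z_t$. Now let $\eta\to0$.
\end{proof}

\begin{remark}
The lower bound of Corollary~\ref{cor:strong} uses thin feasible sets that depend on $T$. It makes no claim about smooth unconstrained problems. The hard example of Theorem~\ref{thm:mse} depends on neither $T$ nor $m$, and it works with or without projection.
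\end{remark}

\subsection{Accuracy and Confidence}

Under a confidence requirement, a failed batch uses up part of the allowed failure probability, so the later batches need less protection. This leads to the sequence
\[
v_1=1,\qquad v_{m+1}=1-e^{-v_m}.
\]
It decreases, with $v_2\approx0.632$ and $v_3\approx0.469$. Since $1/v_{m+1}-1/v_m\to1/2$, we have $v_m\sim2/m$.

\begin{theorem}\label{thm:tail}
Let $0<p<p^\star$ and $m\ge1$. Suppose that $K=\log(R/\varepsilon)\ge1$ and $N=\log(1/\delta)\ge1$. Then
\[
\mathcal T_m(\varepsilon,\delta)=\frac{v_mKN}{J}+O\big((K+N)^{3/2}\big),
\]
where the implied constant may also depend on $m$. Moreover, every additive method with $m$ batches that achieves $\Prob(r_{T+1}\ge\varepsilon)\le\delta$ on the hard example satisfies
\begin{equation}\label{eq:taillower}
JT\ge v_m\,\big[K-\log3-m\log(N+2)\big]_+\big[N-m\log(5/p)\big]_+.
\end{equation}
\end{theorem}

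\begin{proof}
Both bounds rest on two elementary facts. For $K,N>0$ and $0\le\lambda<1$, with $0\log0=0$,
\begin{equation}\label{eq:area}
\int_0^{(1-\lambda)K}N\Big(1-\frac{\lambda K}{K-s}\Big)ds=KN(1-\lambda+\lambda\log\lambda).
\end{equation}
For $m\ge2$,
\begin{equation}\label{eq:min}
1-\lambda+\lambda\log\lambda+v_{m-1}\lambda\ge v_m,\qquad\text{with equality at }\lambda=e^{-v_{m-1}}.
\end{equation}
In the two inductions below, $K$ and $N$ are free variables.

\emph{Lower bound.} Fix $\bar N\ge1$, and put $\sigma_1=\log(\bar N+2)$ and $\sigma_2=\log(5/p)$. We prove the following by induction on $m$. If \eqref{eq:walk} starts at $z_1=\rho>0$, runs for $T$ steps in $m$ batches, and satisfies $\Prob(z_{T+1}\ge\rho e^{-K})\le e^{-N}$ for real numbers $K$ and $N\le\bar N$, then
\[
JT\ge v_m[K']_+[N']_+,\qquad K'=K-m\sigma_1,\quad N'=N-m\sigma_2.
\]
We may assume $K',N'>0$. Let the first batch have length $n$, let $G$ be its function from Lemma~\ref{lem:lower}, and write $G_s=G(s+\sigma_1)$ for $0\le s<K'$. Whenever $G_s\le\bar N$, that lemma gives
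\begin{equation}\label{eq:first}
\Prob(z_{n+1}\ge\rho e^{-s-\sigma_1})\ge e^{-G_s-\sigma_2}.
\end{equation}
If $m=1$, then $s+\sigma_1<K$, so \eqref{eq:first} forces $G_s\ge N'$. This also holds when $G_s>\bar N$. Integrating over $s$ gives $JT\ge K'N'$.

Let $m\ge2$ and $G_s\le\bar N$. By \eqref{eq:first}, some outcome of the first batch has $z_{n+1}\ge\rho e^{-s-\sigma_1}$ and gives the event $z_{T+1}\ge\rho e^{-K}$ conditional probability at most $e^{-(N-G_s-\sigma_2)}$. The induction hypothesis applies to the remaining batches, with parameters $K-s-\sigma_1$ and $N-G_s-\sigma_2$. It yields
\begin{equation}\label{eq:rest}
J(T-n)\ge v_{m-1}(K'-s)(N'-G_s).
\end{equation}
This inequality is trivial when $G_s>\bar N$, so it holds for all $s\in[0,K')$.

Define $\lambda\ge0$ by $J(T-n)=\lambda v_{m-1}K'N'$. If $\lambda\ge1$, we are done, because $v_{m-1}\ge v_m$. Otherwise \eqref{eq:rest} says that $G_s\ge N'(1-\lambda K'/(K'-s))$. Lemma~\ref{lem:lower} and \eqref{eq:area} then give $Jn\ge K'N'(1-\lambda+\lambda\log\lambda)$. Adding $J(T-n)$ and using \eqref{eq:min} completes the induction.

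Taking $\rho=R/3$ and $\bar N=\log(1/\delta)$ proves \eqref{eq:taillower}, which implies the stated lower estimate of $\mathcal T_m$.

\emph{Upper bound.} We prove by induction that there is an integer $C_m$ with the following property. If $k\ge k_0$, $0<K,N\le k^2$ and $r_1\le\rho$, then a rule with $m$ batches and at most $v_mKN/J+C_mk^3$ steps ends at a distance $r_{\rm end}$ with
\begin{equation}\label{eq:claim}
\Prob\big(r_{\rm end}\ge\rho e^{-K+C_mk}\big)\le e^{-N+C_mk}.
\end{equation}
Let $\lambda=0$ if $m=1$, and $\lambda=e^{-v_{m-1}}$ otherwise. Put $q(s)=N(1-\lambda K/(K-s))$. Run Algorithm~\ref{alg:batch} with scale $\rho$ and
\[
L=\lfloor(1-\lambda)K/k\rfloor,\qquad q_{j+1}=q(jk)+k\quad(0\le j<L).
\]
This profile is admissible. Since $q$ is nonincreasing and lies in $[0,N]$ on $[0,(1-\lambda)K)$, \eqref{eq:area} shows that the batch has at most $KN(1-\lambda+\lambda\log\lambda)/J+O(k^3)$ steps.

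If $m=1$, then $q\equiv N$. By Lemma~\ref{lem:batch}, except with probability $e^{-N+O(k)}$, the event $H$ holds and $j_*=L$. In that case $r_{\rm end}\le2n\rho e^{-Lk}\le\rho e^{-K+O(k)}$, as required.

If $m\ge2$ and no test passes, stop. If $j_*=j$, continue with the rule for $m-1$ batches, using the scale $2n\rho_j$ and the parameters
\[
(K_j,N_j)=\begin{cases}(K-jk,\ N-q(jk))&\text{if }j<L,\\ (\lambda K,\ N)&\text{if }j=L.\end{cases}
\]
These lie in $(0,k^2]$ and satisfy $K_jN_j=\lambda KN$. By the equality case of \eqref{eq:min}, the total number of steps is at most $v_mKN/J+O(k^3)$.

On $H$, some test passes and the new scale bounds the current distance, so the induction hypothesis applies. Since $jk+K_j\ge K-k$, the accuracy it provides is $\rho e^{-K+O(k)}$. By Lemma~\ref{lem:batch}(ii), the probability of missing this accuracy is at most
\[
\Prob(H^c)+\sum_{j=0}^L\Prob(H,\ j_*=j)\,e^{-N_j+O(k)}\le e^{-N+O(k)}.
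\]
This proves \eqref{eq:claim}.

Finally, take $K$ and $N$ as in the theorem, and let $k=\lceil\sqrt{K+N}\rceil+C_m+k_0$. Apply \eqref{eq:claim} with $\rho=R$ and the parameters $K+C_mk$ and $N+C_mk$, both of which are at most $k^2$. Padding the last batch with zero steps gives a fixed horizon $v_mKN/J+O(k^3)$.
\end{proof}

\subsection{Cumulative Error and Unknown Horizon}

Apart from the tests, the one-batch schedule of Theorem~\ref{thm:mse} follows the curve $\gamma_t\approx R\exp(\sqrt{J(T-t)}-\sqrt{JT})$, which depends strongly on $T$. We now show that this dependence is essential. We first identify infinite schedules for which the error follows the step size.

\begin{lemma}\label{lem:track}
Let $0<p<p^\star$. Let $\gamma_t>0$ be deterministic and nonincreasing, with $t^2\gamma_t$ nondecreasing. Suppose that $\sum_{i=\lceil\log^2t\rceil}^t\gamma_i\ge4R/\nu$ for all large $t$. Then the NSM satisfies $\E r_{t+1}^2=O(\gamma_t^2)$, uniformly over instances and adversaries. The implied constant may also depend on the sequence $(\gamma_t/R)$.
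\end{lemma}

\begin{proof}
Since $r_t\le R$, it suffices to treat large $t$. Put $k=\lceil\log^2t\rceil\le t/2$ and $B=1/\nu$. For an interval $I$ of times with first element $i_0$ and $S=\sum_{i\in I}\gamma_i$, Hoeffding's inequality and $\sum_{i\in I}\gamma_i^2\le\gamma_{i_0}S$ give
\begin{equation}\label{eq:hoeff}
\Prob\Big(\sum_{i\in I}\gamma_i(\xi_i+\nu/2)\ge-\nu S/4\Big)\le\exp\Big(-\frac{\nu^2S}{32\gamma_{i_0}}\Big).
\end{equation}
We also have $\gamma_i\ge\gamma_s/4$ for $s\le i\le2s$.

If no time in $[k,t]$ is near, then \eqref{eq:far} gives $\sum_{i=k}^t\gamma_i(\xi_i+\nu/2)\ge-R$. For this interval $R\le\nu S/4$ and $S\ge k\gamma_k/4$. So this case has probability at most $e^{-\nu^2k/128}$.

Otherwise let $s\in[k,t]$ be the last near time, and put $j=\min\{t-s,k\}$. By \eqref{eq:exc}, $\sum_{i=s+1}^t\gamma_i(\xi_i+\nu/2)\ge-(B+1)\gamma_s$. For this interval $S\ge j\gamma_s/4$, so \eqref{eq:hoeff} applies once $j\ge16(B+1)/\nu$. Each value of $s$ therefore has probability $O(e^{-\nu^2j/128})$. If $j<k$, then also $r_{t+1}\le(B+1+j)\gamma_s\le4(B+1+j)\gamma_t$. Summing over all cases,
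\[
\E r_{t+1}^2\le O\big(R^2t\,e^{-\nu^2k/128}\big)+O(\gamma_t^2)\sum_{j\ge0}(B+1+j)^2e^{-\nu^2j/128}.
\]
The series converges. The first term decays faster than any power of $t$, whereas $\gamma_t\ge\gamma_1/t^2$.
\end{proof}

\begin{theorem}\label{thm:anytime}
Let $0<p<p^\star$, and run the NSM with step sizes fixed in advance.
\begin{enumerate}
\item[(a)] Every schedule, even one that depends on $T$, has $\sum_{t\le T}\E r_t=\Omega(R\log^*T)$ on the hard example. Hence no infinite schedule achieves $\E r_t^2=O(t^{-2}(\log t)^{-2-\eta})$ there for any $\eta>0$.
\item[(b)] One infinite schedule has $\sum_{t\le T}\E r_t=O(R\log^*T)$ for all $T\ge2$, all instances and all adversaries.
\item[(c)] For any fixed $\gamma>0$, the schedule $\gamma_t=\gamma/t$ has worst-case mean squared error $\Theta(t^{-2})$, with constants that also depend on $\gamma$ and $R$.
\end{enumerate}
\end{theorem}

\begin{proof}
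(a) Considering only the event that step $t$ is corrupted, \eqref{eq:walk} gives
\begin{equation}\label{eq:laststep}
\Prob\big(z_{t+1}\ge\min\{\gamma_t,\bar R\}\big)\ge p.
\end{equation}
For an integer $s\ge1$ let $s'=s+\lceil p^{-s}\rceil$. We claim that $\sum_{s<t\le s'}\E z_t\ge p\bar R/2$. If $\sum_{s\le t<s'}\gamma_t\ge\bar R/2$, this follows from \eqref{eq:laststep}. Otherwise consider the event that the first $s-1$ steps are all corrupted, which has probability $p^{s-1}$. On it $z_s=\bar R$, and so $z_t\ge\bar R/2$ for $s<t\le s'$. The sum is then at least $p^{-s}p^{s-1}\bar R/2$, which proves the claim.

Iterate the map $s\mapsto s'$ from $s=1$. Since $s'\le\exp(\exp s)$ for large $s$, at least $\frac12\log^*T-O(1)$ of these disjoint windows fit in $[1,T]$. Together with $r_1=\bar R$, this proves the lower bound. The rate excluded in (a) would make $\sum_t\E r_t$ finite.

(b) Let $M_1=1000$ and $M_{j+1}=\exp(M_j^{1/3})$, and put
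\[
\gamma_t=\frac{24R}{\nu}\sum_{j\ge1}\frac{M_j}{(t+M_j)^2}.
\]
We have $M_{j+1}\ge2M_j$ for all $j$, and $M_{j+2}^{1/3}\ge\exp(M_j^{1/3})$ for large $j$. Hence only $O(\log^*T)$ of the $M_j$ are at most $T$, and
\[
\sum_{t\le T}\gamma_t\le\frac{24R}\nu\sum_{j\ge1}\min\{1,T/M_j\}=O(R\log^*T).
\]
The sequence $\gamma_t$ decreases and $t^2\gamma_t$ increases. For large $t$, let $k=\lceil\log^2t\rceil$ and let $M$ be the first $M_j\ge k$. Then $M\le\exp(k^{1/3})\le t/2$, so
\[
\sum_{i=k}^t\gamma_i\ge\frac{24R}\nu\int_M^{2M}\frac{M\,du}{(u+M)^2}=\frac{4R}\nu.
\]
Lemma~\ref{lem:track} gives $\E r_{t+1}=O(\gamma_t)$, and (b) follows.

(c) The schedule $\gamma/t$ satisfies the hypotheses of Lemma~\ref{lem:track}, which gives the upper bound. The lower bound follows from \eqref{eq:laststep}.
\end{proof}

We close by relating the rates to the threshold. As $p\uparrow p^\star$, the variance of $\xi_t$ tends to $c$, and a Taylor expansion of $\Lambda$ gives $J\sim\nu^2/c$. The leading exponent $2\sqrt{JmT}$ therefore vanishes linearly in $p^\star-p$. The qualitative condition of \cite{turan} is thus the statement $J>0$, and the size of $J$ measures how much protection one step can buy.

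\section{CONCLUSIONS}\label{sec:conclusions}

We determined how far step-size design can improve the NSM under random corruption, for costs with a unique minimizer that satisfy the acute angle condition and for fixed $0<p<p^\star$. The schedule $\gamma/t$ has worst-case mean squared error $\Theta(T^{-2})$, and this exponent is optimal among schedules fixed without knowledge of the horizon. With a known horizon and $m$ batches, the optimal error is $R^2\exp(-(2+o(1))\sqrt{JmT})$ as $T/m\to\infty$, and no additive method with $m$ batches improves the constant in the exponent. We also found the leading constant $v_m/J$ in the trade-off between accuracy and confidence, and the order $\log^*T$ of the optimal cumulative error of a preassigned schedule.

The lower bounds do not cover general nonlinear processing of the feedback, such as majority votes over repeated queries. Our error terms are also not uniform as $p\to0$, as $p\to p^\star$, or as $\phi\to\pi/2$. Finally, Theorem~\ref{thm:mse} does not identify the exact exponent when $T/m$ stays bounded.

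\end{document}
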